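\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}

\begin{document}
\title{The Price of Semiconcavity in Robust Topological Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
The distance-to-measure (DTM) is useful in geometric inference because its square is semiconcave. The recently proposed Huberized DTM resists outliers better, but we show that it loses this property. This article determines how much robustness is compatible with semiconcavity. We consider all functions whose value at a point depends only on the distribution of distances from that point to the data, and whose square is $(1+\kappa)$-semiconcave. For $(a,b)$-standard signals with a proportion $\alpha$ of contamination, the smallest maximum bias of the persistence diagram is of exact order
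\[
\max\Big\{\alpha^{1/b},\ \min\big\{\alpha^{1/(b+1)},\ (\alpha^2/\kappa)^{1/(2b+1)}\big\}\Big\},
\]
uniformly in $\alpha$ and $\kappa\ge0$. The classical DTM is optimal at $\kappa=0$. For every fixed $\kappa>0$ it is polynomially suboptimal, as is every semiconcave variant obtained from an odd, monotone score function. An explicit Winsorized DTM attains the optimum throughout. We also classify the distance-like functions of the distance distribution: they are exactly the penalized infima of mixtures of DTMs.

\section{Introduction}
The distance function of a compact set describes the shape of the set at every scale, and persistent homology summarizes this description in a diagram. One outlier is enough to change the diagram completely. Robust methods therefore replace the smallest distance from a point $x$ to the data by some other summary of all the distances from $x$ to the data. The statistical question is which summary to use.

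There is also a geometric constraint. The square of a distance function becomes concave when $|x|^2$ is subtracted. This property, called $1$-semiconcavity, provides the gradient flow and the critical point theory on which reconstruction theorems rest. A robust summary should retain as much of it as possible.

\subsection{The Huberized Distance-to-Measure and Semiconcavity}
The distance-to-measure (DTM) of Chazal, Cohen-Steiner and M\'erigot (2011) averages the smallest squared distances, and its square is $1$-semiconcave. Mahato and Dhar (2026) replace this average by a Huber M-estimator and study the maximum bias of the resulting persistence diagrams. Their tuning constant leads from a mean to a median, and hence from a semiconcave summary to one that is not. This suggests the following question. \emph{Among all summaries with a prescribed semiconcavity constant, how small can the maximum bias be, and does Huberization, perhaps with a smoother score, attain it?}

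\subsection{Related Work}
Minimizing the maximum bias over a contamination neighbourhood goes back to Huber (1964). For an $(a,b)$-standard signal and contamination level $\alpha$, the Wasserstein stability theorem of Chazal et al.\ (2011) bounds the error of a tuned DTM by $\mathcal O(\alpha^{1/(b+2)})$. A direct estimate improves this to $\mathcal O(\alpha^{1/(b+1)})$. The sampling error of the DTM was analysed by Chazal, Massart and Michel (2016), using the fact that it depends only on the distance distribution. Phillips, Wang and Zheng (2015) showed that the squared Gaussian kernel distance is also semiconcave.

Without semiconcavity, a single distance quantile has error $\mathcal O(\alpha^{1/b})$. Other median-type constructions include the median-of-means distance of Vishwanath, Sriperumbudur, Fukumizu and Kuriki (2022) and the Huberized DTM itself. A different approach first deletes outliers and then takes an ordinary distance function; see Buchet, Dey, Wang and Wang (2015). Such two-stage procedures can reach the order $\alpha^{1/b}$. They are not summaries of the distance distribution at $x$, and our lower bounds do not apply to them.

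Up to sign, the squared DTM is the expected shortfall of the squared distance. Our classification uses the representation of law-invariant risk measures due to Kusuoka (2001), Frittelli and Rosazza Gianin (2005), and Jouini, Schachermayer and Touzi (2006). In optimization, Samakhoana and Grimmer (2025) bound from below the error of any smoothing of the maximum with prescribed curvature. We are not aware of an earlier lower bound on robustness derived from semiconcavity, or of a semiconcave summary known to improve on the order $\alpha^{1/(b+1)}$.

\subsection{Objectives and Contributions}
Our main result, Theorem \ref{thm:main}, shows that the optimal maximum bias under $(1+\kappa)$-semiconcavity is of order
\begin{equation}\label{eq:rate}
r(\alpha,\kappa):=\max\Big\{\alpha^{1/b},\ \min\big\{\alpha^{1/(b+1)},\ (\alpha^2/\kappa)^{1/(2b+1)}\big\}\Big\}.
\end{equation}
The lower bound holds in bottleneck distance and assumes no monotonicity, equivariance or particular form of the summary. The upper bound holds in supremum norm. It is attained by a new Winsorized DTM, which is evaluated from nearest-neighbour distances by a one-dimensional minimization.

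Theorem \ref{thm:M} answers the second half of the question. For fixed $\kappa$, no odd, monotone score improves on the order $\alpha^{1/(b+1)}$ of the classical DTM. The Huber score can reach the order $\alpha^{1/b}$, but it then has no finite semiconcavity constant. Finally, Theorem \ref{thm:rigid} shows that every exactly distance-like summary is assembled from DTMs.

\subsection{Challenges}
A two-point testing argument gives only the term $\alpha^{1/b}$ in \eqref{eq:rate}, because the remaining obstruction is geometric. We show that semiconcavity limits how fast a summary can grow when the squared distances evolve as a random walk. We then use a stopped walk to turn a small genuine feature into contamination. Testing concavity against martingales in this way is in the spirit of Burkholder (1984).

That argument controls the value of a function at one point, whereas a persistence diagram does not record where values are taken. A Borsuk--Ulam argument closes this gap.

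For the upper bound, we add a semivariance penalty to the DTM and pass to a monotone envelope. The envelope idea is borrowed from the monotone mean-variance preferences of Maccheroni, Marinacci, Rustichini and Taboga (2009).

\subsection{Organization}
Section \ref{sec:frame} fixes the framework. Section \ref{sec:func} gives the classification and defines the Winsorized DTM, whose sampling behaviour is treated in Section \ref{sec:sample}. Section \ref{sec:bias} contains the results on maximum bias, and Section \ref{sec:end} discusses their scope. Auxiliary results are proved in Appendix \ref{app:A} and the theorems in Appendix \ref{app:B}.

\subsection{Notation}
Throughout, $\ell\ge2$, $\M$ is the closed unit ball of $\R^\ell$, and $\mathscr P(\M)$ is the set of Borel probability measures on $\M$. We write $\Sp_\PP$ for the support of $\PP$, $d_K$ for the distance function of $K$, $B_\varepsilon(x)$ for an open ball, and $e_1,e_2$ for the first two coordinate vectors. For functions of $x$, $\|\cdot\|_\infty$ is the supremum norm over $\M$. We put $s\vee t=\max(s,t)$, $s_+=s\vee0$ and $1/0=\infty$. A random sign takes the values $\pm1$ with equal probability.

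\section{Mathematical Framework and Preliminaries}\label{sec:frame}
\subsection{Profile Functionals}
Let $X\sim\PP$, with $\PP$ compactly supported. For $0<u,m\le1$, set
\[
q_{\PP,x}(u):=\inf\{t\ge0:\Pr(|x-X|\le t)\ge u\},\qquad
D_m(q):=\Big(\frac1m\int_0^m q(u)^2\,du\Big)^{1/2}.
\]
The DTM is $\delta_{\PP,m}(x):=D_m(q_{\PP,x})$. A function $g$ on a convex set is \emph{$C$-semiconcave} if it is continuous and $g(x)-C|x|^2$ is concave. Chazal et al.\ (2011) proved that $\delta_{\PP,m}^2$ is $1$-semiconcave on the whole space, in every dimension.

\begin{definition}
A \emph{profile functional} $T$ assigns to each bounded random variable $S\ge0$ a number $T(S)\ge0$ that depends only on the law of $S$. It generates the functions
\[
f_{T,\PP}(x):=T\big(|x-X|^2\big)^{1/2},\qquad X\sim\PP.
\]
For $\kappa\ge0$, the class $\mathscr T_\kappa$ consists of those $T$ for which $f_{T,\PP}^2$ is $(1+\kappa)$-semiconcave on $\M$ for every $\PP\in\mathscr P(\M)$.
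\end{definition}

Profile functionals include the DTM with any exponent, distance quantiles, and nonnegative functions of a radial kernel density estimate. They also include the following family.

A \emph{score} is a continuous, odd, nondecreasing function $\psi:\R\to\R$ that is positive on $(0,\infty)$. With $F_S^{-1}$ the quantile function of $S$, define
\[
\Psi_S(\theta):=\frac1m\int_0^m\psi\big(F_S^{-1}(u)-\theta\big)\,du,\qquad
T_{\psi,m}(S):=\min\{\theta:\Psi_S(\theta)\le0\}.
\]
Since $\Psi_S$ is continuous and nonincreasing,
\begin{equation}\label{eq:root}
T_{\psi,m}(S)\le\theta\quad\Longleftrightarrow\quad\Psi_S(\theta)\le0.
\end{equation}
The functional $T_{\psi,m}$ is monotone and commutes with adding constants, so it generates continuous functions. The score $\psi(z)=z$ gives the DTM. The score $\psi_c(z)=\max\{-c,\min(z,c)\}$ gives the Huberized DTM of Mahato and Dhar (2026), written with quantiles so that atoms are allowed.

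\subsection{Filtrations and Persistent Homology}
For continuous $f:\M\to\R$, let $\mathrm{Dgm}_p(f)$ be the persistence diagram of the sets $\{x\in\M:f(x)\le t\}$, in singular homology with $\mathbb Z_2$ coefficients. We abbreviate
\[
d_B(f,g):=\sup_{p\ge0}d_B\big(\mathrm{Dgm}_p(f),\mathrm{Dgm}_p(g)\big),
\]
where $d_B$ on the right is the bottleneck distance. The following facts are in Chazal, de Silva, Glisse and Oudot (2016). The persistence modules of a continuous function on a compact polyhedron are q-tame, so these diagrams exist. The stability theorem gives $d_B(f,g)\le\|f-g\|_\infty$. The isometry theorem shows that the modules of $f$ and $g$ are $\varepsilon$-interleaved in every degree whenever $d_B(f,g)<\varepsilon$.

\subsection{Contamination Model}
Fix $b>0$ and $0<a\le1/4$. The class $\mathscr P_{a,b}$ of $(a,b)$-standard measures consists of all $\PP\in\mathscr P(\M)$ such that
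\[
\PP(B_\varepsilon(x))\ge a\varepsilon^b\qquad\text{for all }x\in\Sp_\PP\text{ and }0<\varepsilon\le1.
\]
For $0<\alpha<1/2$, the contaminated distribution is
\begin{equation}\label{eq:model}
\PP_\alpha=(1-\alpha)\PP_s+\alpha\PP_c,\qquad \PP_s\in\mathscr P_{a,b},\quad\PP_c\in\mathscr P(\M).
\end{equation}
Write $\Sp=\Sp_{\PP_s}$. The ball of radius $(2m/a)^{1/b}$ about a point of $\Sp$ has $\PP_\alpha$-mass at least $m$ when $m\le a/2$. Hence
\begin{equation}\label{eq:quant}
q_{\PP_\alpha,x}(m)\le d_\Sp(x)+(2m/a)^{1/b},\qquad m\le a/2.
\end{equation}

\section{Semiconcave Distance Functionals}\label{sec:func}
\subsection{Classification of Distance-like Functionals}
Call a profile functional \emph{distance-like} if $T(s)=s$ for all constants $s\ge0$, and $f_{T,\PP}^2$ is $1$-semiconcave on $\R^\ell$ for every compactly supported $\PP$. The first condition says that a point mass at $y$ generates the function $|x-y|$.

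\begin{theorem}\label{thm:rigid}
A profile functional $T$ is distance-like if and only if there is a function $\Lambda$ from the probability measures on $(0,1]$ to $[0,\infty]$, with $\inf\Lambda=0$, such that for all compactly supported $\PP$ and all $x$,
\begin{equation}\label{eq:rep}
f_{T,\PP}(x)^2=\inf_\nu\Big\{\int_{(0,1]}\delta_{\PP,m}(x)^2\,\nu(dm)+\Lambda(\nu)\Big\}.
\end{equation}
\end{theorem}
\noindent\textbf{Proof:} See Appendix \ref{pf:rigid}.

\begin{remark}
The new step is that semiconcavity in the single variable $x$ forces $T$ to be concave, monotone and translation equivariant as a function of the random variable $S$. These are the axioms under which the representation is known in risk theory.
\end{remark}

\subsection{The Winsorized DTM}
Fix $0<\beta\le m\le1$ and $\kappa\ge0$. For a bounded nondecreasing $q:(0,1]\to[0,\infty)$, put
\[
V_\beta(q):=\frac1\beta\int_0^1\big(D_\beta(q)-q(u)\big)_+^2\,du,\qquad
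J(q):=D_m(q)^2+\frac\kappa5\,V_\beta(q).
\]
The integrand vanishes for $u\ge\beta$. Thus $V_\beta$ is a lower semivariance of the nearest fraction $\beta$ of the distances.

\begin{definition}
The \emph{Winsorized DTM} with parameters $(m,\beta,\kappa)$ is
\begin{equation}\label{eq:w}
w_\PP(x):=\Big(\min_{t\ge0}J(q_{\PP,x}\vee t)\Big)^{1/2}.
\end{equation}
\end{definition}
The objective is continuous in $t$ and equals $t^2$ for $t\ge q_{\PP,x}(m)$, so the minimum exists. Together with $J\ge D_m^2$, this gives
\begin{equation}\label{eq:sand}
\delta_{\PP,m}(x)\le w_\PP(x)\le q_{\PP,x}(m).
\end{equation}
At $\kappa=0$, $w_\PP$ is the DTM. For an empirical measure with $m=k/n$, it depends only on the $k$ smallest distances. A few unusually close observations make $V_\beta$ large, and the minimization responds by raising their distances to a common level $t$.

\begin{theorem}\label{thm:semi}
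For every compactly supported $\PP$, the function $w_\PP^2$ is $(1+\kappa)$-semiconcave on $\R^\ell$. In particular, the Winsorized DTM belongs to $\mathscr T_\kappa$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix \ref{pf:semi}.

\medskip
Contamination can lower the DTM by a relative amount of order $\alpha/m$. For the Winsorized DTM the effect is quadratic in this ratio.

\begin{proposition}\label{prop:low}
Let $\beta=2\alpha\le m$. If $\PP(B_R(x))\le\alpha$, then
\[
w_\PP(x)\ge(1-\zeta)R,\qquad\text{where }\ \zeta:=\min\Big\{\frac\alpha m,\ \frac{40\alpha^2}{\kappa m^2}\Big\}.
\]
\end{proposition}
\noindent\textbf{Proof:} See Appendix \ref{pf:low}.

\begin{remark}
The function $w_\PP/\sqrt{1+\kappa}$ is proper and $1$-Lipschitz, and its square is $1$-semiconcave. It has the same family of sublevel sets as $w_\PP$. The critical point theory of Chazal et al.\ (2011) therefore applies to these sets.
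\end{remark}

\section{Large Sample Properties}\label{sec:sample}
The preceding bounds are deterministic, so they also cover outliers chosen after the sample has been seen.

\begin{theorem}\label{thm:sample}
Draw $n$ independent observations from $\PP_s\in\mathscr P_{a,b}$, with support $\Sp$. Replace at most $\alpha n$ of them by arbitrary points of $\M$, and let $\PP_n$ be the resulting empirical measure. If $\beta=2\alpha\le m\le a/4$, then with probability at least $1-e^{-mn/2}/(4m)$,
\[
d_B(w_{\PP_n},d_\Sp)\le\|w_{\PP_n}-d_\Sp\|_\infty\le\max\big\{3(4m/a)^{1/b},\ 2\zeta\big\}.
\]
\end{theorem}
\noindent\textbf{Proof:} See Appendix \ref{pf:sample}.

\begin{remark}
For small $\alpha$ and large $n$, take $m=\max\{2r(\alpha,\kappa)^b,\,4\log n/n\}$. The error is then $\mathcal O\big(r(\alpha,\kappa)+(\log n/n)^{1/b}\big)$ with probability at least $1-1/n$.
\end{remark}

\section{Robustness Study: Semiconcavity}\label{sec:bias}
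\subsection{Optimal Maximum Bias}
\begin{definition}
Let $T$ be a profile functional that generates continuous functions on $\M$. Its \emph{maximum bias} in the model \eqref{eq:model} is
\[
B(T,\alpha):=\sup_{\PP_s\in\mathscr P_{a,b}}\ \sup_{\PP_c\in\mathscr P(\M)}d_B\big(f_{T,\PP_\alpha},\,d_{\Sp_{\PP_s}}\big).
\]
\end{definition}

\begin{remark}
Mahato and Dhar (2026) compare a fixed functional before and after contamination. To compare different functionals we need a common target, and we use the diagram of the signal support. We also use sublevel sets in place of their weighted Vietoris--Rips filtration. As a result, no Hausdorff distance between the clean and contaminated supports enters our bounds.
\end{remark}

\begin{theorem}\label{thm:main}
For all $0<\alpha<1/2$ and $\kappa\ge0$, with $r=r(\alpha,\kappa)$ as in \eqref{eq:rate},
\[
\frac{r}{96(\ell+1)}\ \le\ \inf_{T\in\mathscr T_\kappa}B(T,\alpha)\ \le\ \max\big\{2(4/a)^{1/b},\,20\big\}\,r.
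\]
When $r^b\le a/4$, the Winsorized DTM with $\beta=2\alpha$ and $m=2r^b$ satisfies the upper bound, even with the supremum norm in place of $d_B$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix \ref{pf:main}.

\medskip
The theorem has three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Range of $\kappa$ & Optimal order & Comment\\
\midrule
$\kappa\le\alpha^{1/(b+1)}$ & $\alpha^{1/(b+1)}$ & attained by the classical DTM\\
$\alpha^{1/(b+1)}\le\kappa\le\alpha^{-1/b}$ & $(\alpha^2/\kappa)^{1/(2b+1)}$ & contains every fixed $\kappa>0$ as $\alpha\to0$\\
$\kappa\ge\alpha^{-1/b}$ & $\alpha^{1/b}$ & the order without any constraint\\
\bottomrule
\end{tabular}
\end{center}
For $b=2$, the optimal order is $\alpha^{1/3}$ with semiconcavity constant $1$. It is $\alpha^{2/5}$ with any fixed larger constant, and $\alpha^{1/2}$ without semiconcavity.

\subsection{The Limits of Huberization}
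\begin{theorem}\label{thm:M}
Let $0<m\le1$ and $0<\alpha<1/2$.
\begin{enumerate}
\item[(i)] If $\psi$ is any score with $T_{\psi,m}\in\mathscr T_\kappa$, then
\[
B(T_{\psi,m},\alpha)\ge\frac1{128(\ell+1)}\Big(\frac{\alpha}{1+\kappa}\Big)^{1/(b+1)}.
\]
\item[(ii)] For $0<c\le1/4$, the Huberized DTM $T_{\psi_c,m}$ belongs to no class $\mathscr T_\kappa$.
\item[(iii)] If $2\alpha<m\le a/2$, then $B(T_{\psi_c,m},\alpha)\le\max\{(2m/a)^{1/b},\sqrt c\}$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} See Appendix \ref{pf:M}.

\begin{remark}
With $m=3\alpha$ and $c=\alpha^{2/b}$, part (iii) shows that Huberization improves the bias from order $\alpha^{1/(b+1)}$ to order $\alpha^{1/b}$. In part (i), both $\psi$ and $m$ may depend on $\alpha$. Smoothing the score enough to restore a fixed semiconcavity constant therefore cancels the whole improvement in the exponent.
\end{remark}

\section{Concluding Remarks}\label{sec:end}
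Among functions of the distance distribution, the DTM generates all distance-like ones and has the optimal order of bias among them. Any fixed relaxation of the semiconcavity constant permits the better order $\alpha^{2/(2b+1)}$. Penalized Winsorization attains this order, while M-estimation with an odd, monotone score does not.

Our lower bounds concern the full $(a,b)$-standard class and use signals with at most four atoms. A uniform lower bound on the reach, or a density assumption, excludes these signals, and we have not determined the optimal order on such smaller classes. The tuning in Theorem \ref{thm:main} uses $\alpha$ and $b$. Adaptive tuning and efficient simplicial approximation of the new filtration remain to be studied.

\appendix
\section{Appendix: Auxiliary Results}\label{app:A}
\subsection{Semiconcavity and Winsorization}
\begin{lemma}[Chazal et al., 2011]\label{lem:lip}
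Suppose that $g\ge0$ and that $g^2$ is $1$-semiconcave on $\R^k$. For each $x$ there is a vector $p$ with $|p|\le g(x)$ and
\[
g(y)^2\le g(x)^2+2\langle p,y-x\rangle+|y-x|^2\qquad\text{for all }y.
\]
In particular, $g$ is $1$-Lipschitz.
\end{lemma}
\begin{proof}
The display is the supergradient inequality for a concave function. Taking $y=x-p$ gives $|p|\le g(x)$. The right side is then at most $(g(x)+|y-x|)^2$.
\end{proof}

\begin{lemma}\label{lem:V}
For every compactly supported $\PP$ on $\R^k$, the function $V(x):=V_\beta(q_{\PP,x})$ is $5$-semiconcave on $\R^k$.
\end{lemma}
\begin{proof}
Write $\delta=\delta_{\PP,\beta}$ and $g_y(x)=\delta(x)-|x-y|$, so that
\[
V(x)=\frac1\beta\int g_y(x)_+^2\,\PP(dy).
\]
Each $g_y$ is $2$-Lipschitz, so $V$ is continuous. The set $N_x=\{y:|x-y|<q_{\PP,x}(\beta)\}$ has mass at most $\beta$. It contains $\{y:g_y(x)>0\}$, because $\delta(x)\le q_{\PP,x}(\beta)$.

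By Schwarz's criterion, a continuous function on a line is concave if its upper symmetric second derivative is everywhere nonpositive. It therefore suffices to show, for each $x$ and each unit vector $v$, that
\begin{equation}\label{eq:second}
V(x+hv)+V(x-hv)-2V(x)\le10h^2+o(h^2),\qquad h\to0.
\end{equation}

If $V(x)=0$, then $g_y(x\pm hv)\le2|h|$ for $\PP$-almost every $y$. Each of these two functions of $y$ is positive on a set of mass at most $\beta$. Hence $V(x\pm hv)\le4h^2$, and \eqref{eq:second} holds.

If $V(x)>0$, then $q_{\PP,x}$ is not almost everywhere constant on $(0,\beta)$, so $0<\delta(x)<q_{\PP,x}(\beta)$. For small $|h|$, the three integrals in \eqref{eq:second} can thus be restricted to $N_x$. Lemma \ref{lem:lip}, the concavity of the square root and the convexity of the norm give numbers $\lambda_y\in[-2,2]$ such that, for all $h$,
\[
g_y(x+hv)\le g_y(x)+\lambda_yh+\frac{h^2}{2\delta(x)}.
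\]
Apply the inequality $(g+z)_+^2\le g_+^2+2g_+z+z^2$ at $h$ and at $-h$. Since $g_y(x)_+\le\delta(x)$, the second difference of $(g_y)_+^2$ is at most
\[
\frac{2g_y(x)_+}{\delta(x)}h^2+2\lambda_y^2h^2+\frac{h^4}{2\delta(x)^2}\le10h^2+\frac{h^4}{2\delta(x)^2}.
\]
Integration over $N_x$ proves \eqref{eq:second}.
\end{proof}

\begin{lemma}\label{lem:win}
Let $0\le q\le\tilde q$ be bounded nondecreasing functions on $(0,1]$. Then $J(q\vee t)\le J(\tilde q)$ for some $t\ge0$.
\end{lemma}
\begin{proof}
Put $\theta=D_\beta(\tilde q)$. By continuity, there is $t\in[0,\theta]$ for which $q_t=q\vee t$ satisfies $D_\beta(q_t)=\theta$. On $[\beta,1]$ we have $\tilde q\ge\theta\ge t$, and hence $\tilde q\ge q_t$. It follows that $D_m(q_t)\le D_m(\tilde q)$.

It remains to compare the penalties. If $t=0$, then $q_t=\tilde q$ almost everywhere on $(0,\beta)$, and the penalties agree. Let $t>0$. The function $\phi(s)=(\theta-\sqrt s)_+^2$ is convex on $[0,\infty)$, with derivative $-(\theta/\sqrt s-1)_+$ for $s>0$. At each point of $(0,1]$, either $q_t=t$, or $t<q_t=q\le\tilde q$. In both cases,
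\[
\phi(\tilde q^2)-\phi(q_t^2)\ge\phi'(q_t^2)(\tilde q^2-q_t^2)\ge\phi'(t^2)(\tilde q^2-q_t^2).
\]
The last expression has integral zero over $(0,\beta)$. Thus $V_\beta(q_t)\le V_\beta(\tilde q)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:low}}\label{pf:low}
Fix $t\ge0$ and put $q=q_{\PP,x}\vee t$. Then $q\ge R$ on $(\alpha,1]$, so $J(q)\ge R^2(1-\alpha/m)$.

Now let $\kappa>0$. The function $z=(R-q)_+$ vanishes on $(\alpha,1]$. Put $A=\beta^{-1}\int_0^1z$, so that $z$ has mean $2A$ on $(0,\alpha)$. Since $q\ge R-z\ge0$,
\[
D_m(q)^2\ge R^2-\frac{2R\beta A}{m},\qquad D_\beta(q)\ge\frac1\beta\int_0^\beta q\ge R-A.
\]
The second inequality implies $(D_\beta(q)-q)_+\ge(z-A)_+$. Jensen's inequality on $(0,\alpha)$ then gives $V_\beta(q)\ge A^2/2$. Therefore
\[
J(q)\ge R^2-\frac{2R\beta}{m}A+\frac\kappa{10}A^2\ge R^2\Big(1-\frac{10\beta^2}{\kappa m^2}\Big).
\]
As $t$ was arbitrary, $w_\PP(x)\ge R\sqrt{1-\zeta}\ge(1-\zeta)R$. \hfill$\blacksquare$

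\subsection{Reading a Function Value from a Persistence Diagram}
The chain construction in the next proof comes from the homological proof of the Borsuk--Ulam theorem; see Walker (1983) and Hatcher (2002, Section 2.B). Here it is carried out across the levels of a filtration.

\begin{lemma}\label{lem:BU}
Let $K$ be a nonempty finite subset of $\M\cap\R e_1$, and let $R>0$. Let $f:\M\to[0,\infty)$ be continuous and even, with $d_B(f,d_K)<\varepsilon$.
\begin{enumerate}
\item[(a)] If $\{x\in\M:d_K(x)\le R\}$ is connected, then $f(0)\le R+(2\ell+2)\varepsilon$.
\item[(b)] If $K=\{-Re_1,Re_1\}$, then $f(0)\ge R-(2\ell+2)\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_t$ and $Y_t$ be the sublevel sets of $f$ and $d_K$ in $\M$. All components below are path components. Orthogonal projection onto $\R e_1$ deformation retracts $Y_t$ onto a finite union of intervals, so $H_p(Y_t)=0$ for $p\ge1$. By interleaving, the map $H_p(E_t)\to H_p(E_{t+2\varepsilon})$ factors through $H_p(Y_{t+\varepsilon})$. It is therefore zero for $p\ge1$.

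\emph{Claim. If $y$ and $-y$ lie in one component of $E_t$, then $0$ belongs to the component of $y$ in $E_{t+2(\ell-1)\varepsilon}$.}

For $k\ge1$, let $C_k$ be the component of $y$ in $E_{t+2(k-1)\varepsilon}$. These sets are invariant under $\sigma(x)=-x$. The map $H_k(C_k)\to H_k(C_{k+1})$ is zero, since homology is a direct sum over components. We construct singular $k$-chains $c_k$ in $C_k$ with
\begin{equation}\label{eq:chains}
\partial c_k=(1+\sigma)c_{k-1},\qquad1\le k\le\ell.
\end{equation}
Take $c_0=y$, and let $c_1$ be a path from $y$ to $-y$. Given $c_k$, the chain $(1+\sigma)c_k$ is a cycle, because $(1+\sigma)^2=0$ modulo $2$. It therefore bounds a chain $c_{k+1}$ in $C_{k+1}$.

If $0\notin C_\ell$, radial projection gives chains in the sphere $\mathbb S^{\ell-1}$ that satisfy \eqref{eq:chains}. Let $\pi$ be the quotient map onto $\R P^{\ell-1}$. Each $\pi c_k$ is a cycle. By \eqref{eq:chains}, the connecting homomorphism of the transfer sequence of this double cover sends $[\pi c_k]$ to $[\pi c_{k-1}]$. Since $[\pi c_0]\ne0$, we obtain $[\pi c_\ell]\ne0$. This contradicts $H_\ell(\R P^{\ell-1})=0$ and proves the claim.

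(a) The nonzero map $H_0(Y_0)\to H_0(Y_{2\varepsilon})$ factors through $H_0(E_\varepsilon)$, so there is a point $y\in E_\varepsilon$. The set $Y_{R+2\varepsilon}$ is connected, so $H_0(E_{R+\varepsilon})\to H_0(E_{R+3\varepsilon})$ has rank one. Hence $y$ and $-y$ are joined in $E_{R+3\varepsilon}$. The claim gives $f(0)\le R+(2\ell+1)\varepsilon$.

(b) Put $s=f(0)+\varepsilon$. Since $\dim H_0(Y_{s+\varepsilon})\le2$, the set $E_s$ meets at most two components of $E_{s+2\varepsilon}$. The map $\sigma$ permutes them and preserves the one containing $0$, so it preserves each. By the claim, all of $E_s$ lies in the component of $0$ in $E_{s+2\ell\varepsilon}$. Thus $H_0(E_s)\to H_0(E_{s+2\ell\varepsilon})$ has rank one. The map $H_0(Y_{s-\varepsilon})\to H_0(Y_{s+(2\ell+1)\varepsilon})$ factors through it, and would have rank two if $s+(2\ell+1)\varepsilon<R$. This proves (b).
\end{proof}

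\subsection{Consequences of Small Bias and of Semiconcavity}
\begin{lemma}\label{lem:test}
Let $T$ generate continuous functions on $\M$, and suppose that $\Delta:=(2\ell+2)B(T,\alpha)\le1$.
\begin{enumerate}
\item[(a)] Let $0<\eta\le1/4$. If $S$ equals $\frac12-\eta$ with probability $\eta^b/2$ and $\frac12$ otherwise, then $T(S)\le\frac12-\eta+3\Delta$.
\item[(b)] If $0\le S\le1$ and $\Pr(S=s)\ge1-\alpha$ for some $s>0$, then $T(S)\ge s-2\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\PP$ be the law of $\xi\sqrt S\,e_1$, where $\xi$ is a random sign independent of $S$. Then $f_{T,\PP}$ is even and $f_{T,\PP}(0)^2=T(S)$.

(a) Each outer atom of $\PP$ has mass at least $1/4\ge a$. Each inner atom has mass $\eta^b/4\ge a\eta^b$ and lies at distance less than $\eta$ from an outer atom. Thus $\PP\in\mathscr P_{a,b}$, and we may take $\PP_s=\PP_c=\PP$. The sublevel set of $d_{\Sp_\PP}$ at $R=(\frac12-\eta)^{1/2}$ is connected. Lemma \ref{lem:BU}(a), with $\varepsilon\downarrow B(T,\alpha)$, gives $T(S)\le(R+\Delta)^2\le R^2+3\Delta$.

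(b) Here $\PP$ has the form \eqref{eq:model}, with $\PP_s$ uniform on $\{\pm\sqrt s\,e_1\}$. Lemma \ref{lem:BU}(b) gives $T(S)\ge(\sqrt s-\Delta)_+^2\ge s-2\Delta$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $T\in\mathscr T_\kappa$. Let $S,U$ be random variables with $U^2\le S\le1$, and let $\xi$ be a random sign independent of $(S,U)$. Then, for $0\le h\le1$,
\[
T(S+2h\xi U+h^2)\le T(S)+(1+\kappa)h^2.
\]
\end{lemma}
\begin{proof}
The random point $X=-\xi Ue_1+\sqrt{S-U^2}\,e_2$ lies in $\M$. It satisfies $|X|^2=S$ and $|\pm he_1-X|^2=S\pm2h\xi U+h^2$. The last two variables have the same law. The assertion is therefore the midpoint semiconcavity inequality at $-he_1$, $0$ and $he_1$.
\end{proof}

\section{Appendix: Proofs of the Theorems}\label{app:B}
\subsection{Proof of Theorem \ref{thm:rigid}}\label{pf:rigid}
Averages, additive constants and finite-valued infima preserve $1$-semiconcavity on $\R^\ell$. Also, $\inf\Lambda=0$ gives $T(s)=s$. Hence \eqref{eq:rep} defines a distance-like functional.

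Conversely, let $T$ be distance-like, and regard it as a function on the nonnegative elements of $L^\infty(0,1)$. If $U^2\le S$, the random point $X=-Ue_1+\sqrt{S-U^2}\,e_2$ shows that
\begin{equation}\label{eq:line}
h\mapsto T(S+2hU+h^2)-h^2\quad\text{is concave on }\R.
\end{equation}

\emph{Translation equivariance.} Let $0\le S\le M$. We show that $T(S+h^2)\ge h^2-M$ for all $h\ge0$. This is clear when $h^2\le M$. Otherwise put $\rho=M/(2h)<h$. The squared distances from $\rho e_1$ to the sphere of radius $h$ about $0$ fill the interval $[(h-\rho)^2,(h+\rho)^2]$, which contains $[h^2,h^2+M]$. There is thus a random point $X$ on that sphere with $|\rho e_1-X|^2=S+h^2$. Its law $\PP$ satisfies $f_{T,\PP}(0)=h$. By Lemma \ref{lem:lip},
\[
T(S+h^2)=f_{T,\PP}(\rho e_1)^2\ge(h-\rho)^2\ge h^2-M.
\]
For $U=0$, the function in \eqref{eq:line} is therefore concave and bounded below on $\R$, so it is constant. Hence $T(S+c)=T(S)+c$ for $c\ge0$. This identity extends $T$ to a law-invariant, translation equivariant functional on all of $L^\infty(0,1)$.

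\emph{Concavity.} Given $S,U\in L^\infty(0,1)$, choose $c$ with $U^2\le S+c$. Applying \eqref{eq:line} to $S+c$ shows that $h\mapsto T(S+2hU)$ is concave. Thus $T$ is concave.

\emph{Monotonicity.} If $U\ge0$, the concave function $h\mapsto T(S+hU)$ is bounded below on $[0,\infty)$ by the essential infimum of $S$. It is therefore nondecreasing.

We now use the following theorem (Kusuoka, 2001; Frittelli and Rosazza Gianin, 2005; Jouini et al., 2006). Every real-valued, law-invariant, concave, monotone, translation equivariant functional on $L^\infty(0,1)$ with $T(0)=0$ has the form
\[
T(S)=\inf_\nu\Big\{\int_{(0,1]}\frac1m\int_0^mF_S^{-1}(u)\,du\ \nu(dm)+\Lambda(\nu)\Big\},\qquad\inf\Lambda=0,
\]
where $\nu$ ranges over the probability measures on $(0,1]$. Taking $S=|x-X|^2$ gives \eqref{eq:rep}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:semi}}\label{pf:semi}
Let $\mathcal L$ be the set of compactly supported probability measures on $\R^\ell\times\R$ with first marginal $\PP$. This set does not depend on $x$. We claim that
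\begin{equation}\label{eq:lift}
w_\PP(x)^2=\inf_{\mathbb Q\in\mathcal L}J\big(q_{\mathbb Q,(x,0)}\big).
\end{equation}
Every $\mathbb Q\in\mathcal L$ satisfies $q_{\mathbb Q,(x,0)}\ge q_{\PP,x}$, so Lemma \ref{lem:win} shows that the left side is at most the right side. Conversely, for given $x$ and $t$, the law of $\big(X,(t^2-|x-X|^2)_+^{1/2}\big)$ belongs to $\mathcal L$. Its distance quantile function at $(x,0)$ is $q_{\PP,x}\vee t$. This proves \eqref{eq:lift}.

For fixed $\mathbb Q$, the function $x\mapsto J(q_{\mathbb Q,(x,0)})$ is $(1+\kappa)$-semiconcave, by the semiconcavity of the squared DTM and Lemma \ref{lem:V} in $\R^{\ell+1}$. Thus $w_\PP(x)^2-(1+\kappa)|x|^2$ is a finite-valued infimum of concave functions on $\R^\ell$. It is concave, and hence continuous. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sample}}\label{pf:sample}
Almost surely, $\PP_n$ has mass at most $\alpha$ outside $\Sp$. Proposition \ref{prop:low} with $R=d_\Sp(x)\le2$ gives $w_{\PP_n}\ge d_\Sp-2\zeta$ on $\M$.

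Put $\varepsilon=(4m/a)^{1/b}\le1$, and choose a maximal subset of $\Sp$ with pairwise distances at least $2\varepsilon$. The open $\varepsilon$-balls about its points are disjoint and each has $\PP_s$-mass at least $4m$. There are therefore at most $1/(4m)$ of them. By Chernoff's inequality, a given ball contains fewer than $2mn$ original observations with probability at most $e^{-mn/2}$.

Outside these events, every ball retains at least $mn$ observations after the replacement. Each point of $\Sp$ is within $2\varepsilon$ of a centre, so $q_{\PP_n,x}(m)\le d_\Sp(x)+3\varepsilon$ for all $x$. The result follows from \eqref{eq:sand} and stability. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\emph{Upper bound.} If $r^b>a/4$, any DTM has maximum bias at most $2\le2(4/a)^{1/b}r$. Otherwise take $m=2r^b$ and $\beta=2\alpha$, so that $\beta\le m\le a/2$. The Winsorized DTM lies in $\mathscr T_\kappa$ by Theorem \ref{thm:semi}. Proposition \ref{prop:low}, \eqref{eq:sand} and \eqref{eq:quant} give
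\[
-2\zeta\le w_{\PP_\alpha}(x)-d_\Sp(x)\le(4/a)^{1/b}r,\qquad x\in\M.
\]
By \eqref{eq:rate}, either $r^{b+1}\ge\alpha$ or $r^{2b+1}\ge\alpha^2/\kappa$. In the first case $\zeta\le r/2$, and in the second $\zeta\le10r$. This proves the upper bound.

\medskip
\emph{Lower bound.} Let $T\in\mathscr T_\kappa$ and $\Delta=(2\ell+2)B(T,\alpha)$. We must show that $\Delta\ge r/48$. Since $r\le1$, we may assume that $\Delta\le1$.

For $0<\eta\le1/4$, put $\mu=\eta^b/2$, and let $S_0$ be the variable of Lemma \ref{lem:test}(a). If $\mu\le\alpha$, both parts of that lemma apply to $S_0$, and they give
\begin{equation}\label{eq:easy}
\Delta\ge\eta/5.
\end{equation}
The choice $\eta=\alpha^{1/b}/4$ yields $\Delta\ge\alpha^{1/b}/20$. This step does not use semiconcavity.

Now take
\[
\eta=\tfrac16\min\big\{\alpha^{1/(b+1)},\ (\alpha^2/\kappa)^{1/(2b+1)}\big\}.
\]
It remains to prove that $\Delta\ge\eta/8$. By \eqref{eq:easy}, we may assume that $\mu>\alpha$. Put $L=\lceil2\mu/\alpha\rceil$ and $N=L^2$. Then $3\le L\le3\eta^b/(2\alpha)$, and so
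\begin{equation}\label{eq:L}
L\eta\le\frac{3\eta^{b+1}}{2\alpha}\le\frac14,\qquad
\kappa N\eta\le\frac{9\kappa\eta^{2b+1}}{4\alpha^2}\le\frac38.
\end{equation}

Let $Z_0$ equal $1$ with probability $\mu$ and $0$ otherwise. With random signs $\xi_1,\xi_2,\dots$, independent of each other and of $Z_0$, define
\[
Z_{k+1}=Z_k-\xi_{k+1}\mathbf 1_{\{0<Z_k<L\}},\qquad S_k=\tfrac12+k\eta^2-\eta Z_k.
\]
Thus $Z$ is a simple random walk absorbed at $0$ and $L$, and $S_0$ has the law specified above. By \eqref{eq:L}, $1/4\le S_k\le9/16$ for $k\le N$. We may therefore apply Lemma \ref{lem:step} at each step, with $h=\eta$ and $U=\frac12\mathbf 1_{\{0<Z_k<L\}}$. Together with Lemma \ref{lem:test}(a), this gives
\begin{equation}\label{eq:up}
T(S_N)\le T(S_0)+(1+\kappa)N\eta^2\le\tfrac12-\eta+3\Delta+(1+\kappa)N\eta^2.
\end{equation}

A walk started at $1$ is absorbed at $L$ with probability $1/L$. Its mean absorption time is $L-1$, so it is still unabsorbed at time $N=L^2$ with probability at most $1/L$. Hence $\Pr(Z_N\ne0)\le2\mu/L\le\alpha$. Lemma \ref{lem:test}(b) now gives
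\begin{equation}\label{eq:down}
T(S_N)\ge\tfrac12+N\eta^2-2\Delta.
\end{equation}
Combining \eqref{eq:L}, \eqref{eq:up} and \eqref{eq:down}, we obtain $5\Delta\ge\eta(1-\kappa N\eta)\ge5\eta/8$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:M}}\label{pf:M}
Suppose that $T=T_{\psi,m}\in\mathscr T_\kappa$, and let $0<y,h\le1/4$. Let $S$ take the values $\frac12-y$, $\frac12+y$ and $1$ with probabilities $m/2$, $m/2$ and $1-m$. Since $\psi$ is odd, $T(S)\le1/2$. Lemma \ref{lem:step} with $U=\frac12\mathbf 1_{\{S=1/2-y\}}$ gives
\[
T(S+2h\xi U+h^2)\le\tfrac12+(1+\kappa)h^2.
\]
By \eqref{eq:root}, this is the inequality
\begin{equation}\label{eq:psi}
2\psi(y-\kappa h^2)\le\psi(y+h+\kappa h^2)+\psi(y-h+\kappa h^2).
\end{equation}

\emph{Proof of (i).} We first show that $\psi$ cannot flatten quickly. Put
\[
z_0=\frac1{4(1+\kappa)},\qquad z_{j+1}=\frac{z_j}2(1-\kappa z_j).
\]
Taking $h=z_j/2$ and $y=h-\kappa h^2$ in \eqref{eq:psi} gives $2\psi(z_{j+1})\le\psi(z_j)$. Hence $\psi(z_j)\le2^{-j}\psi(z_0)$. Since $0<z_i\le2^{-i}z_0$, we also have
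\[
z_j=2^{-j}z_0\prod_{i<j}(1-\kappa z_i)\ge2^{-j}z_0(1-2\kappa z_0)\ge2^{-j-1}z_0.
\]
For $0<z\le z_0/2$, choose $j\ge0$ with $2^{-j-2}<z/z_0\le2^{-j-1}$. Monotonicity of $\psi$ gives
\begin{equation}\label{eq:lin}
\psi(z)\le\psi(z_j)\le\frac{4z}{z_0}\,\psi(z_0).
\end{equation}

Let $\Delta=(2\ell+2)B(T,\alpha)$; again we may assume that $\Delta\le1$. Let $S$ equal $0$ with probability $\alpha$ and $1/2$ otherwise. By Lemma \ref{lem:test}(b), $T(S)\ge\frac12-2\Delta$. If $m\le\alpha$, then $T(S)=0$, so $\Delta\ge1/4$ and (i) holds. If $m>\alpha$, put $z=\alpha z_0/(4m)$. By \eqref{eq:lin} and $\frac12-z\ge z_0$,
\[
\Psi_S(\tfrac12-z)\le\psi(z)-\frac\alpha m\,\psi(z_0)\le0.
\]
Thus $T(S)\le\frac12-z$, and
\begin{equation}\label{eq:M1}
\Delta\ge\frac{\alpha}{32(1+\kappa)m}.
\end{equation}

Next, let $S$ be the variable of Lemma \ref{lem:test}(a) with $\eta=\frac14(m/2)^{1/b}$. Its lower atom has mass at most $m/4$, so $\Psi_S(\frac12-\frac\eta2)\ge\frac12\psi(\frac\eta2)>0$. Hence $T(S)>\frac12-\frac\eta2$, and the lemma gives
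\begin{equation}\label{eq:M2}
\Delta\ge\frac\eta6=\frac1{24}\Big(\frac m2\Big)^{1/b}.
\end{equation}
Multiplying \eqref{eq:M1} by the $b$-th power of \eqref{eq:M2} yields $\Delta^{b+1}\ge64^{-(b+1)}\alpha/(1+\kappa)$. This proves (i).

\emph{Proof of (ii).} For $\psi=\psi_c$, $y=c$ and small $h>0$, inequality \eqref{eq:psi} reads $h\le3\kappa h^2$. This fails as $h\to0$.

\emph{Proof of (iii).} Let $X\sim\PP_\alpha$, $S=|x-X|^2$ and $R=d_\Sp(x)$. Since $F_S^{-1}\ge R^2$ on $(\alpha,1]$, we have $\Psi_S(R^2-c)\ge c(1-2\alpha/m)>0$. Also $\Psi_S(F_S^{-1}(m))\le0$. By \eqref{eq:root},
\[
R^2-c<T_{\psi_c,m}(S)\le q_{\PP_\alpha,x}(m)^2.
\]
By \eqref{eq:quant}, the Huberized DTM at $x$ therefore lies between $R-\sqrt c$ and $R+(2m/a)^{1/b}$. Stability gives (iii). \hfill$\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
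\item Buchet, M., Dey, T. K., Wang, J., and Wang, Y. (2015). Declutter and resample: Towards parameter free denoising. arXiv:1511.05479.
\item Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12, 647--702.
\item Chazal, F., Cohen-Steiner, D., and M\'erigot, Q. (2011). Geometric inference for probability measures. \emph{Foundations of Computational Mathematics}, 11, 733--751.
\item Chazal, F., de Silva, V., Glisse, M., and Oudot, S. (2016). \emph{The Structure and Stability of Persistence Modules}. Springer.
\item Chazal, F., Massart, P., and Michel, B. (2016). Rates of convergence for robust geometric inference. \emph{Electronic Journal of Statistics}, 10, 2243--2286.
\item Frittelli, M., and Rosazza Gianin, E. (2005). Law invariant convex risk measures. \emph{Advances in Mathematical Economics}, 7, 33--46.
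\item Hatcher, A. (2002). \emph{Algebraic Topology}. Cambridge University Press.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35, 73--101.
\item Jouini, E., Schachermayer, W., and Touzi, N. (2006). Law invariant risk measures have the Fatou property. \emph{Advances in Mathematical Economics}, 9, 49--71.
\item Kusuoka, S. (2001). On law invariant coherent risk measures. \emph{Advances in Mathematical Economics}, 3, 83--95.
\item Maccheroni, F., Marinacci, M., Rustichini, A., and Taboga, M. (2009). Portfolio selection with monotone mean-variance preferences. \emph{Mathematical Finance}, 19, 487--521.
\item Mahato, T. S., and Dhar, S. S. (2026). Topological learning under sparsity through Huberized distance functionals. arXiv:2610.24170.
\item Phillips, J. M., Wang, B., and Zheng, Y. (2015). Geometric inference on kernel density estimates. \emph{Symposium on Computational Geometry}. arXiv:1307.7760.
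\item Samakhoana, T., and Grimmer, B. (2025). An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.
\item Vishwanath, S., Sriperumbudur, B. K., Fukumizu, K., and Kuriki, S. (2022). Adversarially robust topological inference. arXiv:2206.01795.
\item Walker, J. W. (1983). A homology version of the Borsuk--Ulam theorem. \emph{American Mathematical Monthly}, 90, 466--468.
\end{list}
\end{document}
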